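\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\parskip\smallskipamount

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Complete monotonicity of average singular values]{Complete monotonicity of average singular values in the correlated complex Wishart ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Consider a centered $pn\times qn$ complex Gaussian matrix with independent rows of covariance $T\otimes I_n$, where $p$, $q$ and $T>0$ are fixed and arbitrary. We show that the normalized $k$-th moment of its Wishart matrix converges to the Marchenko--Pastur value from above for $k\in(0,1)\cup(2,3]$ and from below for $k\in(1,2)$, and that the distance to the limit is a completely monotone sequence in $n$. In particular, the average singular value decreases with $n$, and its successive differences of all orders alternate in sign. For $0<k<1$ the same holds in the Laguerre unitary ensemble with fixed real shape parameter $\alpha\geq0$. Complete monotonicity fails for $3<k<4$, already for square matrices with i.i.d.\ entries.
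\end{abstract}
\maketitle

\section{Introduction and main results}

Fix $p,q\in\N$ and a positive definite $q\times q$ matrix $T$ with eigenvalues $t_1,\dots,t_q$. For $n\in\N$, fill a $pn\times qn$ matrix $X_n$ with independent $\mathcal{CN}(0,1)$ entries and form the correlated Wishart matrix
\[
W_n=X_n(T\otimes I_n)X_n^*.
\]
As $n$ grows, the aspect ratio and the population spectral distribution stay the same. Define a measure $\mu_n$ of mass $p$ by $\int f\,d\mu_n=\frac1n\E[\Tr f(W_n/n)]$. By the theorem of Marchenko and Pastur \cite{MP67}, $\mu_n$ converges weakly to a measure $\mu$, and for $s>0$ the number $u_*(s)=\int (s+x)^{-1}\mu(dx)$ is the unique positive solution of
\begin{equation}\label{eq:MP}
su+\sum_{j=1}^q\frac{t_ju}{1+t_ju}=p.
\end{equation}
We study the dependence on $n$ of the moments
\[
C_k^T(n)=\frac{1}{n^{1+k}}\E\big[\Tr W_n^k\big]=\int x^k\,d\mu_n,\qquad C_k^T(\infty)=\int x^k\,d\mu,\qquad k>0.
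\]
Up to the factor $\min(p,q)$, the quantity $C^T_{1/2}(n)$ is the expected average singular value of the matrix $n^{-1/2}X_n(T^{1/2}\otimes I_n)$.

Earlier work concerns the Laguerre unitary ensemble. For real $\alpha\geq0$, let $\lambda_1,\dots,\lambda_n>0$ have joint density proportional to $\prod_i\lambda_i^\alpha e^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2$, and put
\[
Q_{k,\alpha}(n)=\E\Big[\sum_{i=1}^n\lambda_i^k\Big],\qquad C_{k,\alpha}(n)=n^{-1-k}Q_{k,\alpha}(n).
\]
Thus $C_{k,0}=C_k^T$ when $p=q=1$ and $T=1$. In their study of the little Grothendieck problem, Bandeira, Kennedy and Singer \cite[Conjecture 8]{BKS16} predicted that $C_{1/2,0}(n)$ decreases, and Hutn\'ik confirmed this in the first version of \cite{H26}. Baslingker and Dan \cite{BD26}, and Hutn\'ik in the revised version of \cite{H26}, then showed that $C_{k,\alpha}(n)$ decreases for $k\in(0,1)\cup(2,\infty)$, whereas $C_{k,0}(n)$ increases for $k\in(1,2)$. Abreu and Patil \cite{AP26} obtained two-sided bounds and complete asymptotic expansions for $C_{1/2,0}(n)$ and its first difference. These results use a three-term recurrence in the dimension from \cite{CMOS19}, which applies when the covariance is the identity and the difference of the two dimensions is fixed. For real square matrices the average singular value increases instead \cite{H26R}. In a related direction, Chafa\"i, Dadoun and Youssef \cite{CDY24} proved that the logarithmic energy of $\mu_n$ is decreasing and convex in $n$ when $p=q=1$ and $T=1$.

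We ask whether the sign pattern of \cite{BD26,H26} survives an arbitrary covariance and aspect ratio, and whether it extends to differences of higher order. Write $\Delta a(n)=a(n+1)-a(n)$. A sequence is \emph{completely monotone} if
\[
(-\Delta)^i a(n)\geq0\qquad\text{for all } i\geq0,\ n\geq1,
\]
and \emph{strictly completely monotone} if all these inequalities are strict. The following theorem answers both questions affirmatively for $k\leq3$. To our knowledge, its case $i=1$ is new for general $T$, and the statement for all $i$ is new even for $C_{1/2,0}$. Taking $n=1$ and $i=0$ gives a one-sided comparison with the Marchenko--Pastur law for a complex Wishart matrix of any size and covariance.

\begin{theorem}\label{thm:main}
For all $p,q\in\N$ and every positive definite $T$, the following hold.
\begin{enumerate}
\item For every $s>0$, the sequence
\[
\delta_s(n)=u_*(s)-\E\big[\Tr(nsI+W_n)^{-1}\big]=\int\frac{d(\mu-\mu_n)(x)}{s+x}
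\]
is strictly completely monotone.
\item The sequence $C_k^T(n)-C_k^T(\infty)$ is strictly completely monotone for $k\in(0,1)\cup(2,3]$, and it vanishes for $k=1,2$. For $k\in(1,2)$, its negative is strictly completely monotone.
\item If $f:[0,\infty)\to\mathbb{R}$ is continuous, operator monotone and not affine, then $\int f\,d\mu_n-\int f\,d\mu$ is strictly completely monotone.
\end{enumerate}
\end{theorem}

Part (3) applies, for instance, to $\frac1n\E[\log\det(I+\theta W_n/n)]$ with $\theta>0$, the normalized ergodic mutual information of a Rayleigh channel with correlation on one side.

The proof uses no recurrence in $n$. It starts from a formula for the expected resolvent, which follows from a result of Gao, Smith and Clark \cite{GSC98} on signal-to-interference ratios and which we rederive. The main step writes $\delta_s(n)$ as a finite sum of products, indexed by the \emph{negative} solutions of \eqref{eq:MP}. One factor in each product is then evaluated on a steepest descent contour. Such contours are a standard asymptotic tool for complex Wishart matrices \cite{BBP05,EK07}. Here the contour gives an exact formula with a positive integrand.

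\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $s>0$, write $u_*=u_*(s)$, and define
\[
F(v)=v^{-p}e^{sv}\prod_{j=1}^q(1+t_jv),\qquad
g(v)=\frac{vF'(v)}{F(v)}=sv-p+\sum_{j=1}^q\frac{t_jv}{1+t_jv}.
\]

\emph{Step 1: the expected resolvent.} We show that
\begin{equation}\label{eq:resolvent}
\E\big[\Tr(nsI+W_n)^{-1}\big]=\int_0^\infty\Res_{v=0}\frac{F(v)^n}{F(u)^n\,(u-v)}\,du.
\end{equation}
Put $d=pn$ and $\sigma=ns$, and let $\tau_1,\dots,\tau_{qn}$ be the eigenvalues of $T\otimes I_n$. By unitary invariance, $nsI+W_n$ has the law of $M=\sigma I+X\operatorname{diag}(\tau_j)X^*$, where $X=X_n$. Let
\[
D(v)=v^dF(v)^n=e^{\sigma v}\prod_j(1+\tau_jv)=\sum_{l\geq0}D_lv^l.
\]
We have $\Tr M^{-1}=\pi^{-d}\det M\int_{\C^d}|\xi|^2e^{-\xi^*M\xi}\,d\xi$. The law of $M$ is invariant under unitary conjugation, so polar coordinates with $u=|\xi|^2$ give
\begin{equation}\label{eq:polar}
\E[\Tr M^{-1}]=\frac{1}{(d-1)!}\int_0^\infty u^d\,\E\big[e^{-uM_{11}}\det M\big]\,du.
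\end{equation}
Here $\E[e^{-uM_{11}}]=1/D(u)$. After tilting by $e^{-uM_{11}}$, the entries of $X$ remain independent centered Gaussians. The variance of $X_{1j}$ becomes $(1+\tau_ju)^{-1}$, and the other variances are unchanged. By the Cauchy--Binet formula,
\[
\det M=\sum_{|I|=|J|}\sigma^{d-|I|}\,|\det X_{I,J}|^2\prod_{j\in J}\tau_j,
\]
and the tilted mean of $|\det X_{I,J}|^2$ is the permanent of the variances. So the tilted mean of $\det M$ is a sum over assignments in which row $i$ receives either the weight $\sigma$, or a column $j$ with weight $\tau_j\operatorname{Var}(X_{ij})$, and no column is used twice. If row $1$ receives $\sigma$, the other rows contribute $(d-1)!\,[v^{d-1}]D(v)$, where $[v^{l}]$ extracts the coefficient of $v^l$. If it receives column $j$, they contribute $(d-1)!\,[v^{d-1}]\big(D(v)/(1+\tau_jv)\big)$. Hence \eqref{eq:polar} equals $\int_0^\infty u\,\psi(u)\,du$, where
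\[
\psi(u)=\frac{u^{d-1}}{D(u)}\,[v^{d-1}]\bigg\{D(v)\Big(\sigma+\sum_j\frac{\tau_j}{(1+\tau_ju)(1+\tau_jv)}\Big)\bigg\}.
\]
Let $Z_u$ be the sum of a Poisson variable of mean $\sigma u$ and Bernoulli variables of means $\tau_ju/(1+\tau_ju)$, all independent. Its generating function is $D(uv)/D(u)$. If $Z_u^{(j)}$ denotes the same sum without the $j$-th Bernoulli variable, then
\[
-\frac{d}{du}\PP(Z_u<d)=\sigma\,\PP(Z_u=d-1)+\sum_j\frac{\tau_j}{(1+\tau_ju)^2}\,\PP\big(Z_u^{(j)}=d-1\big)=\psi(u).
\]
Moreover,
\[
\PP(Z_u<d)=\frac{1}{D(u)}\sum_{l<d}D_lu^l=\Res_{v=0}\frac{F(v)^n}{F(u)^n\,(u-v)},
\]
which decays exponentially as $u\to\infty$. Integration by parts now gives \eqref{eq:resolvent}.

\emph{Step 2: a factorization of the error.} Suppose that $T$ has $\ell$ distinct eigenvalues. Then $g$ is a rational function of degree $\ell+1$ whose finite poles are the $\ell$ distinct points $-1/t_j$. These cut the real line into $\ell+1$ intervals. On each of them $g'(u)=s+\sum_jt_j(1+t_ju)^{-2}>0$, and $g$ increases from $-\infty$ to $\infty$. Since $g(0)=-p<0$, the zeros of $g$ are $u_*>0$ and $\ell$ negative numbers $b_1,\dots,b_\ell$, all simple. The rational function
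\[
a(u)=\frac{u(u-u_*)}{g(u)}
\]
is regular at $u_*$ and is $O(u)$ at infinity. It therefore has the expansion
\begin{equation}\label{eq:partial}
a(u)=a_0+a_1u+\sum_{i=1}^\ell\frac{c_i}{u-b_i},\qquad c_i=\frac{b_i(b_i-u_*)}{g'(b_i)}>0.
\end{equation}
It also satisfies $a(u)F'(u)/F(u)=u-u_*$, $a(0)=0$ and $a'(0)=u_*/p$. From \eqref{eq:partial},
\[
a'(u)+a'(v)-2\,\frac{a(u)-a(v)}{u-v}=-\sum_{i=1}^\ell\frac{c_i\,(u-v)^2}{(u-b_i)^2(v-b_i)^2}.
\]
Writing $K=F(v)^n/F(u)^n$, we deduce that
\begin{equation}\label{eq:div}
\partial_u\frac{a(u)K}{(u-v)^2}+\partial_v\frac{a(v)K}{(u-v)^2}
=-\frac{nK}{u-v}-\sum_{i=1}^\ell\frac{c_iK}{(u-b_i)^2(v-b_i)^2}.
\end{equation}
Take the residue at $v=0$ for fixed $u>0$. The second term on the left has residue zero, and the first has residue $\Phi'(u)$, where
\[
\Phi(u)=\Res_{v=0}\frac{a(u)K}{(u-v)^2}=\frac{a(u)}{uD(u)}\sum_{l<d}(d-l)D_lu^l .
\]
We have $\Phi(0+)=d\,a'(0)=nu_*$ and $\Phi(\infty)=0$. Since the derivative of $F(v)^n/(v-b_i)$ has no residue, we also have
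\[
\Res_{v=0}\frac{F(v)^n}{(v-b_i)^2}=n\Res_{v=0}\frac{F(v)^{n-1}F'(v)}{v-b_i}.
\]
Integrating the residue of \eqref{eq:div} over $u\in(0,\infty)$, using \eqref{eq:resolvent} and dividing by $n$, we obtain
\begin{equation}\label{eq:product}
\delta_s(n)=\sum_{i=1}^\ell c_i\,A_i(n)\,B_i(n),
\end{equation}
where
\[
A_i(n)=\int_0^\infty\frac{F(u)^{-n}}{(u-b_i)^2}\,du,\qquad
B_i(n)=\Res_{v=0}\frac{F(v)^{n-1}F'(v)}{v-b_i}.
\]

\emph{Step 3: positivity.} On $\C\setminus(-\infty,0]$ write $F=e^h$, where
\[
h(v)=sv-p\log v+\sum_{j=1}^q\log(1+t_jv)
\]
with principal logarithms. Then $vh'(v)=g(v)$, so $u_*$ minimizes $h$ on $(0,\infty)$. Note that
\begin{equation}\label{eq:pick}
\im g(v)=\Big(s+\sum_{j=1}^q\frac{t_j}{|1+t_jv|^2}\Big)\im v .
\end{equation}
The function $H(\rho,\phi)=\phi^{-1}\im h(\rho e^{\mathrm{i}\phi})$ is even in $\phi$ and extends smoothly to $(0,\infty)\times(-\pi,\pi)$, with $H(\rho,0)=g(\rho)$. For $\phi\neq0$, \eqref{eq:pick} gives $\rho\,\partial_\rho H=\phi^{-1}\im g(\rho e^{\mathrm{i}\phi})>0$, and for $\phi=0$ we have $\partial_\rho H=g'(\rho)>0$. For each $\phi$, the function $H$ tends to $-p$ as $\rho\to0$ and to $\infty$ as $\rho\to\infty$. By the implicit function theorem, the equation $H=0$ defines a smooth even function $\rho(\phi)$ with $\rho(0)=u_*$. Set
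\[
\gamma(\phi)=\rho(\phi)e^{\mathrm{i}\phi},\qquad \eta(\phi)=h(\gamma(\phi))\in\mathbb{R}.
\]
Differentiation gives $\eta'/g(\gamma)=\rho'/\rho+\mathrm{i}$ on $(0,\pi)$. Taking imaginary parts, we find that $\eta'=-|g(\gamma)|^2/\im g(\gamma)<0$ there. Consequently
\begin{equation}\label{eq:gap}
\eta(\phi)<h(u_*)\leq h(u)\qquad\text{for } 0<\phi<\pi,\ u>0.
\end{equation}

Since $F'(b_i)=0$, the function $G(v)=F(v)^{n-1}F'(v)/(v-b_i)$ is $e^{nsv}$ times a Laurent polynomial with real coefficients. Its only finite singularity is at $0$. We compute its residue on the curve $\gamma(\phi)$, $|\phi|\leq\pi-\varepsilon$, closed by the circular arc of radius $\rho(\pi-\varepsilon)$ that crosses the negative axis.

On $\gamma$, the imaginary part of $sv+\sum_j\log(1+t_jv)$ equals $p\phi$. This function tends to $0$ as $v\to0$, so there is $\rho_0>0$ with $\rho(\phi)\geq\rho_0$ for $\phi\geq3\pi/4$. Because of the factor $e^{nsv}$, the function $vG(v)$ is bounded on $\{|v|\geq\rho_0,\ |\arg(-v)|\leq\pi/4\}$. The arc therefore contributes $O(\varepsilon)$. On the curve itself, $G(\gamma)\gamma'=e^{n\eta}\eta'/(\gamma-b_i)$. Pairing $\phi$ with $-\phi$ and letting $\varepsilon\to0$, we get
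\[
B_i(n)=\frac1\pi\int_0^\pi\im\frac{e^{n\eta}\,\eta'}{\gamma-b_i}\,d\phi
=\frac1\pi\int_0^\pi e^{n\eta(\phi)}\,\frac{|\eta'(\phi)|\,\im\gamma(\phi)}{|\gamma(\phi)-b_i|^2}\,d\phi .
\]
Substitution in \eqref{eq:product} gives the exact formula
\begin{equation}\label{eq:laplace}
\delta_s(n)=\frac1\pi\int_0^\infty\!\!\int_0^\pi e^{-n(h(u)-\eta(\phi))}
\sum_{i=1}^\ell\frac{c_i\,|\eta'(\phi)|\,\im\gamma(\phi)}{(u-b_i)^2\,|\gamma(\phi)-b_i|^2}\,d\phi\,du .
\end{equation}
The sum is positive and does not depend on $n$. By \eqref{eq:gap}, it follows that $\delta_s(n)=\int e^{-nr}\nu_s(dr)$ for a nonzero positive measure $\nu_s$ on $(0,\infty)$. Hence, for all $m\geq0$ and $n\geq1$,
\[
(-\Delta)^m\delta_s(n)=\int(1-e^{-r})^me^{-nr}\,\nu_s(dr)>0,
\]
which proves (1).

\emph{Step 4: moments.} By Wick's formula, each integer moment of $\mu_n$ is bounded in $n$, so all positive moments converge to those of $\mu$. The same formula gives
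\begin{gather*}
C_1^T(n)=p\Tr T,\qquad C_2^T(n)=p^2\Tr T^2+p(\Tr T)^2,\\
C_3^T(n)=p^3\Tr T^3+3p^2\Tr T\,\Tr T^2+p(\Tr T)^3+\frac{p\Tr T^3}{n^2}.
\end{gather*}
As $n^{-2}=\int_0^\infty re^{-nr}dr$, this settles $k=1,2,3$. It also shows that $\mu_n-\mu$ annihilates polynomials of degree at most two. For $j\in\{0,1,2\}$, the quotient $(x^{j+1}-(-s)^{j+1})/(x+s)$ is such a polynomial, so
\begin{equation}\label{eq:subtract}
\int\frac{x^{j+1}}{x+s}\,d(\mu_n-\mu)(x)=(-1)^js^{j+1}\delta_s(n).
\end{equation}
For $j<k<j+1$ and $x\geq0$,
\[
x^k=\frac{\sin\pi(k-j)}{\pi}\int_0^\infty\frac{x^{j+1}}{x+s}\,s^{k-j-1}\,ds .
\]
Applying Tonelli's theorem separately to $\mu_n$ and $\mu$ and subtracting, we obtain
\begin{equation}\label{eq:mellin}
C_k^T(n)-C_k^T(\infty)=\frac{\sin\pi k}{\pi}\int_0^\infty s^k\,\delta_s(n)\,ds,\qquad k\in(0,3)\setminus\{1,2\}.
\end{equation}
Finite differences in $n$ pass under the integral, so (2) follows from (1). The changes of direction at $k=1$ and $k=2$ are the sign changes of $\sin\pi k$.

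Finally, let $f$ be as in (3). By L\"owner's theorem \cite[Chapter V]{B97},
\[
f(x)=f(0)+\beta x+\int_{(0,\infty)}\frac{x}{x+s}\,\omega(ds),
\]
where $\beta\geq0$ and $\omega$ is a positive measure with $\int(1+s)^{-1}\omega(ds)<\infty$. Here $\omega\neq0$ because $f$ is not affine. By \eqref{eq:subtract} with $j=0$, we have $\int f\,d(\mu_n-\mu)=\int s\,\delta_s(n)\,\omega(ds)$, and (3) follows from (1).
\end{proof}

Theorem \ref{thm:main} fixes the ratio of the two dimensions, while \cite{BD26,H26} fix their difference $\alpha$. For $0<k<1$, and so for the average singular value, complete monotonicity holds in that setting too. Let $m_k=\frac{1}{2\pi}\int_0^4x^k\sqrt{(4-x)/x}\,dx$ be the limit of $C_{k,0}(n)$.

\begin{theorem}\label{thm:alpha}
For $0<k<1$ and real $\alpha\geq0$, the sequence $C_{k,\alpha}(n)-m_k$ is strictly completely monotone. If $\alpha>0$, so is $C_{k,\alpha}(n)-C_{k,0}(n)$.
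\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to prove the second assertion. We use two facts from \cite[Section 4]{CMOS19}, valid for $k>0$ and real $\alpha\geq0$ (see also \cite{BD26} and \cite[(2.1)]{H26}). Writing $Q_{k,\alpha}(n)=n(n+\alpha)R_\alpha(n)$ and $Q_{k,\alpha}(0)=0$, we have for $n\geq1$
\begin{gather}
R_\alpha(n)=\sum_{j=0}^{n-1}(-1)^j\binom{n-1}{j}e_j,\qquad
e_j=\frac{\Gamma(k+\alpha+1)}{\Gamma(\alpha+2)}\,\frac{(1-k)_j(2+k)_j}{(2)_j(2+\alpha)_j},\label{eq:3F2}\\
Q_{k,\alpha}(n+1)-2Q_{k,\alpha}(n)+Q_{k,\alpha}(n-1)=k(k+1)R_\alpha(n),\label{eq:rec}
\end{gather}
where $(x)_j$ is the rising factorial. For non-integer $k>0$ and $0<z<1$, put
\[
Y_\alpha(z)=\frac{\Gamma(k+\alpha+1)}{\Gamma(\alpha+1)\Gamma(1-k)\Gamma(2+k)}\,z^\alpha(1-z)^{-k}\,{}_2F_1(-k,\alpha-k;\alpha+1;z).
\]
The $l$-th coefficient of the hypergeometric series is $O(l^{-2-2k})$, so its sum is continuously differentiable on $[0,1]$. Termwise Beta integration followed by Gauss's summation formula gives, for $\beta>0$,
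\[
\int_0^1z^\alpha(1-z)^{\beta-1}\,{}_2F_1(-k,\alpha-k;\alpha+1;z)\,dz
=\frac{\Gamma(\alpha+1)\Gamma(\beta)\Gamma(\beta+1+2k)}{\Gamma(\alpha+\beta+1+k)\Gamma(\beta+1+k)}.
\]
Taking $\beta=j+1-k$, we find that
\begin{equation}\label{eq:ej}
e_j=\int_0^1(1-z)^j\,Y_\alpha(z)\,dz\qquad\text{whenever } j>k-1.
\end{equation}

Now let $0<k<1$ and $y_\alpha(r)=Y_\alpha(e^{-r})$. Then \eqref{eq:ej} holds for all $j\geq0$, and \eqref{eq:3F2} becomes
\begin{equation}\label{eq:Rlaplace}
R_\alpha(n)=\int_0^\infty e^{-nr}y_\alpha(r)\,dr .
\end{equation}
The hypergeometric equation reads $z\partial_z(z\partial_z-\alpha)Y_\alpha=k(k+1)z(1-z)^{-2}Y_\alpha$. In the variable $r$, this is
\[
y_\alpha''+\alpha y_\alpha'=Vy_\alpha,\qquad V(r)=\frac{k(k+1)}{4\sinh^2(r/2)}.
\]
Fix $\alpha>0$ and let $w=y_0-y_\alpha$. We claim that $w>0$ on $(0,\infty)$. By Gauss's formula, as $r\to0$,
\[
y_\alpha(r)=\frac{\Gamma(1+2k)}{\Gamma(1+k)\Gamma(1-k)\Gamma(2+k)}\,r^{-k}+O(r^{1-k}).
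\]
The leading term does not depend on $\alpha$, so $w(r)=O(r^{1-k})$. As $r\to\infty$, we have $w(r)\to Y_0(0+)>0$. The function $Y_0$ is a power series with positive coefficients, so $y_0'<0$ and
\[
w''+\alpha w'-Vw=\alpha y_0'<0.
\]
If $w\leq0$ somewhere, then $w$ has a nonpositive minimum at an interior point. At that point the left side is nonnegative, a contradiction. This proves the claim.

For integers $n\geq0$, set
\[
P(n)=Q_{k,\alpha}(n)-Q_{k,0}(n),\qquad \widetilde P(n)=\int_0^\infty(1-e^{-nr})V(r)w(r)\,dr .
\]
The integral converges because $rV(r)w(r)$ is integrable on $(0,\infty)$. Both sequences vanish at $0$. By \eqref{eq:rec} and \eqref{eq:Rlaplace}, both have central second difference $-k(k+1)\int_0^\infty e^{-nr}w(r)\,dr$ at every $n\geq1$. Hence $P(n)-\widetilde P(n)$ is a constant multiple of $n$. By dominated convergence, $\widetilde P(n)/n\to0$ and $R_\alpha(n)\to0$. Since $w$ is bounded and $w(0+)=0$, we also have
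\[
\frac{P(n)}{n}=\alpha R_\alpha(n)-n\int_0^\infty e^{-nr}w(r)\,dr\longrightarrow0 .
\]
Therefore $P=\widetilde P$, that is,
\[
C_{k,\alpha}(n)-C_{k,0}(n)=\frac{1}{n^k}\int_0^\infty e^{-nx}\Big(\int_x^\infty V(r)w(r)\,dr\Big)dx .
\]
Since $n^{-k}=\Gamma(k)^{-1}\int_0^\infty e^{-nx}x^{k-1}dx$, the right side is the Laplace transform of a convolution of two positive functions on $(0,\infty)$. It is thus strictly completely monotone.
\end{proof}

The sequence $C_{k,0}(n)$ decreases for every $k>2$ by \cite{BD26,H26}, so one might expect the restriction $k\leq3$ in Theorem \ref{thm:main} to be removable. The next result shows that complete monotonicity fails immediately beyond $3$. We do not settle whether $C_k^T(n)$ is still decreasing for general $T$ and non-integer $k>3$.

\begin{proposition}\label{prop:sharp}
For $3<k<4$, neither $C_{k,0}(n)$ nor $C_{k,0}(n)-m_k$ is completely monotone.
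\end{proposition}

\begin{proof}
Adding a positive constant preserves complete monotonicity, so it suffices to consider $C_{k,0}(n)=n^{1-k}R_0(n)$. Take $\alpha=0$ in \eqref{eq:3F2} and \eqref{eq:ej}. The latter now holds for $j\geq3$, so $R_0(n)=R(n)$ for $n\in\N$, where
\[
R(\zeta)=\sum_{j=0}^2(-1)^j\binom{\zeta-1}{j}e_j
+\int_0^1\bigg(z^{\zeta-1}-\sum_{j=0}^2\binom{\zeta-1}{j}(z-1)^j\bigg)Y_0(z)\,dz .
\]
The function $(1-z)^3Y_0(z)$ is integrable. Applying Taylor's formula at $z=1$ to the part of the integral over $[\frac12,1]$, we see that $R$ is holomorphic on $\re\zeta>0$ and is $O(|\zeta|^3)$ on $\re\zeta\geq1$. Moreover, since $-3<1-k<-2$,
\begin{equation}\label{eq:negative}
\lim_{\zeta\downarrow0}\zeta R(\zeta)=Y_0(0+)=\frac{1}{(k+1)\Gamma(1-k)}<0 .
\end{equation}

Suppose that $C_{k,0}$ is completely monotone. By Hausdorff's theorem \cite[Chapter III]{W41}, there is a finite positive measure $\nu$ on $[0,1]$ with $C_{k,0}(n)=\int z^{n-1}\nu(dz)$. Let $L(\zeta)=\int_{(0,1]}z^{\zeta-1}\nu(dz)$. The function $\zeta^{-1}\big(L(\zeta)-\zeta^{1-k}R(\zeta)\big)$ is bounded and holomorphic on $\re\zeta>1$, and it vanishes at $2,3,\dots$. These zeros violate the Blaschke condition for the half-plane, so $L(\zeta)=\zeta^{1-k}R(\zeta)$ there. In particular, $L$ continues holomorphically to $\re\zeta>0$.

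By Landau's theorem \cite[Chapter II, Theorem 5b]{W41}, the Laplace transform of a positive measure is singular at its abscissa of convergence whenever that abscissa is finite. The integral defining $L$ therefore converges for all $\zeta>0$. Hence $R(\zeta)=\zeta^{k-1}L(\zeta)\geq0$ for all $\zeta>0$, which contradicts \eqref{eq:negative}.
\end{proof}

\end{document}
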